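\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nE}[1]{\|#1\|_{\E}}
\newcommand{\PLs}{PL\textsuperscript{*}}

\begin{document}

\title{A Sharp Threshold for Linear Convergence of Stochastic Generalized Mirror Descent with Time-Dependent Mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Radhakrishnan, Belkin and Uhler established linear convergence of stochastic generalized mirror descent (SGMD) under the Polyak-Lojasiewicz (PL) inequality. Their theorem concerns an analytic mirror whose inverse has small derivatives of every order above one, and its learning rate depends on the dimension, the number of examples and the initial loss. We remove these restrictions and determine how often the mirror may change. Our mirrors need only be strongly monotone and Lipschitz. They need not be differentiable or come from a potential, and they may depend on the current sample. Suppose that the mirrors have slopes between $\alpha$ and $\beta$, that each is kept for $m$ steps with batch size $b$, and that the gradient variance is at most $\nu\|\nabla f\|^2$. We prove that SGMD with an explicit constant learning rate converges linearly whenever
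\[
mb>\nu\,\frac{(\beta-\alpha)^2}{4\alpha\beta}.
\]
This threshold is sharp, including its constant. Below it, SGMD can diverge almost surely on noiseless least squares for all small learning rates. The convergence result also covers slowly drifting mirrors, losses without interpolation, and losses that are only locally \PLs.
\end{abstract}

\section{Introduction}

For smooth losses that satisfy the Polyak-Lojasiewicz (PL) inequality and interpolate the data, stochastic gradient descent (SGD) converges linearly without convexity \cite{BBM,VBS}. Radhakrishnan, Belkin and Uhler \cite{RBU} studied the same question for \emph{stochastic generalized mirror descent} (SGMD). Given $f=\frac1n\sum_{i=1}^n f_i$ and invertible maps $\phi^{(t)}:\R^d\to\R^d$, called mirrors, the method draws a batch $I_t$ and sets
\begin{equation}\label{eq:update}
\phi^{(t)}(w^{(t+1)})=\phi^{(t)}(w^{(t)})-\eta\nabla f_{I_t}(w^{(t)}).
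\end{equation}
Linear mirrors give preconditioned SGD, and gradients of convex potentials give stochastic mirror descent.

With full gradients, it suffices that the mirrors be uniformly strongly monotone and Lipschitz \cite[Theorem 1]{RBU}. The stochastic result \cite[Theorem 3]{RBU} asks for much more. It considers non-negative $L$-smooth $f_i$, a $\mu$-\PLs{} average $f$, and a single analytic mirror with analytic inverse such that
\begin{equation}\label{eq:old}
\text{(a)}~~\alpha_l\mathbf I\preceq\mathbf J_\phi\preceq\alpha_u\mathbf I,
\qquad
\text{(b)}~~|\partial_{i_1,\dots,i_k}\phi_j^{-1}|\le\frac{k!\,\mu}{2\alpha_u dL}\quad\text{for all }k\ge2.
\end{equation}
It gives the contraction factor $1-\mu^2\alpha_l^2/(5L^2\alpha_u^2)$, provided that the learning rate is also below $(8dnLf(w^{(0)}))^{-1/2}$. Condition (b) is restrictive. For instance, it excludes the coordinatewise example $\phi^{-1}(x)=2x+\sin x$ of \cite{RBU} as soon as $d>1$.

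We show that the hypotheses of the deterministic theorem suffice in the stochastic case, as long as each mirror is used on enough samples, and we find how many samples are needed. Our results are as follows.

\begin{enumerate}
\item We prove linear convergence of SGMD for non-smooth, potential-free, time-dependent mirrors whenever the number of samples per mirror exceeds $\Gamma\nu$ (Theorem \ref{thm:main}). Here $\Gamma=(\beta-\alpha)^2/(4\alpha\beta)$ measures the distortion of the mirrors, and $\nu$ is the relative gradient variance.
\item We prove that $\Gamma\nu$ cannot be replaced by any smaller number (Theorem \ref{thm:lower}). For the losses considered in \cite{RBU}, with $\kappa=L/\mu\ge16$ an integer, the threshold lies between $\Gamma(\kappa-5)-3$ and $\Gamma(\kappa-1)$.
\item As a corollary, \cite[Theorem 3]{RBU} holds, up to absolute constants, without analyticity, without condition (b), and with a learning rate independent of $d$, $n$ and $f(w^{(0)})$ (Section \ref{sec:cor}).
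\item We give a stochastic counterpart of the local result \cite[Theorem 4]{RBU}, with a radius that does not depend on $L$ (Theorem \ref{thm:local}).
\end{enumerate}

\section{Related Work}

The PL inequality goes back to \cite{Polyak}, and its use in machine learning was developed in \cite{KNS,LZB}. Under this inequality, SGD converges linearly given interpolation \cite{BBM} or strong growth \cite{VBS}; see \cite{KR} for more general noise. Local results for SGD appear in \cite{OS,LDBDM}.

For a fixed potential, D'Orazio et al.\ \cite{DLLM} prove linear convergence of stochastic mirror descent under interpolation and relative strong convexity. Their PL result concerns quadratic potentials. Non-convex problems can be handled without large batches through Bregman Moreau envelopes \cite{ZH,FH}. The closest result for a fixed nonlinear mirror is that of Fatkhullin and He \cite[Theorem 4.7]{FH}, who prove global convergence under a Bregman PL condition and bounded variance. They allow constraints and non-smooth potentials such as the entropy, which we do not. Their Lyapunov function is built from one potential, so their theorem does not cover potential-free or changing mirrors.

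Time-dependent potentials are analyzed under a PL condition by Li et al.\ \cite{LWZC}, who use large batches, as in \cite{GLZ}, or variance reduction. Lapucci and Pucci \cite{LP} obtain linear convergence for sample-dependent search directions under a bound on their covariance with the stochastic gradient. These works give sufficient conditions that must hold at every step, and they gain nothing from keeping a mirror for several steps. It is also known that sample-dependent preconditioning can prevent convergence \cite{RKK} and that larger batches can restore it \cite{ZRSKK}. An and Huo \cite{AH} find a stabilization threshold for changing preconditioners, for the different purpose of preserving a central limit theorem. To our knowledge, neither the threshold $\Gamma\nu$ nor single-sample linear convergence for general strongly monotone Lipschitz mirrors was known.

Our proof groups steps into windows, a classical device in stochastic approximation \cite{Ljung} that is used under Lojasiewicz inequalities in \cite{QMM}. Qiu, Mei and Zhang \cite{QMZ} similarly sum dual updates over an epoch to analyze reshuffled mirror descent with a fixed $C^2$ potential. Our holding time is the analogue of the dwell time of switched systems \cite{Morse}. The new ingredient is a window estimate that needs no potential and has an exact leading term.

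\section{Algorithm Description and Preliminaries}

In \eqref{eq:update}, the starting point is deterministic and the batches are independent. Each $I_t$ consists of $b$ independent uniform indices from $[n]$, and $f_{I_t}=\frac1b\sum_{i\in I_t}f_i$. The mirror $\phi^{(t)}$ may depend arbitrarily on $I_0,\dots,I_t$, including the current batch. We write $\E_t$ for expectation conditional on $I_0,\dots,I_{t-1}$. All norms are Euclidean.

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. We assume $f^*=\inf f>-\infty$. We call $f$ \emph{$\mu$-PL} if $\frac12\|\nabla f\|^2\ge\mu(f-f^*)$, and \emph{$\mu$-\PLs} if $\frac12\|\nabla f\|^2\ge\mu f$. An $L$-smooth $f$ satisfies \cite{Nesterov}
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2,
\qquad
\|\nabla f(x)\|^2\le2L(f(x)-f^*).
\end{equation}
We take $\kappa=L/\mu\ge1$ throughout, which by \eqref{eq:smooth} is automatic for non-constant PL functions. The second inequality also shows that a non-negative, smooth, \PLs{} function has $f^*=0$.

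Our noise assumption is
\begin{equation}\label{eq:noise}
\V(x):=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\nu\|\nabla f(x)\|^2+\sigma^2.
\end{equation}
For $\sigma=0$ this is the strong growth condition. The losses of \cite{RBU} satisfy it, by the following standard fact.

\begin{lemma}\label{lem:noise}
Let the $f_i$ be non-negative and $L$-smooth. At every point where the $\mu$-\PLs{} inequality holds, \eqref{eq:noise} holds with $\nu=\kappa-1$ and $\sigma=0$. If $f$ is $\mu$-PL, then \eqref{eq:noise} holds with $\nu=\kappa-1$ and $\sigma^2=2Lf^*$.
\end{lemma}
\begin{proof}
By \eqref{eq:smooth}, $\|\nabla f_i\|^2\le2Lf_i$. Hence $\V\le2Lf-\|\nabla f\|^2$, and both claims follow.
\end{proof}

We next describe the mirrors.

\begin{definition}
For $0<\alpha\le\beta$, a map $\phi:\R^d\to\R^d$ is an \emph{$(\alpha,\beta)$-mirror} if $x\mapsto\phi(x)-\frac{\alpha+\beta}2x$ is $\frac{\beta-\alpha}2$-Lipschitz. We set
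\[
\Gamma=\frac{(\beta-\alpha)^2}{4\alpha\beta},\qquad\text{so that}\qquad 1+\Gamma=\frac{(\alpha+\beta)^2}{4\alpha\beta}\le\frac\beta\alpha .
\]
\end{definition}

The number $1+\Gamma$ is the Kantorovich constant. Recall that $\phi$ is \emph{$\alpha$-strongly monotone} if $\ip{\phi(x)-\phi(y)}{x-y}\ge\alpha\|x-y\|^2$ for all $x,y$.

\begin{lemma}\label{lem:mirror}
\begin{enumerate}
\item[(a)] An $(\alpha,\beta)$-mirror is an $\alpha$-strongly monotone bijection with a $1/\alpha$-Lipschitz inverse, and
\begin{equation}\label{eq:sector}
\ip{\phi(x)-\phi(y)}{x-y}\ge\frac{\alpha\beta}{\alpha+\beta}\|x-y\|^2+\frac{1}{\alpha+\beta}\|\phi(x)-\phi(y)\|^2 .
\end{equation}
\item[(b)] The gradient of an $\alpha$-strongly convex, $\beta$-smooth function is an $(\alpha,\beta)$-mirror. So is a $C^1$ map with symmetric Jacobian satisfying $\alpha\mathbf I\preceq\mathbf J_\phi\preceq\beta\mathbf I$.
\item[(c)] Every $\alpha_l$-strongly monotone, $\alpha_u$-Lipschitz map is an $(\alpha,\beta)$-mirror with $\alpha+\beta=2\alpha_u^2/\alpha_l$, $\alpha\ge\alpha_l/2$ and $1+\Gamma=\alpha_u^2/\alpha_l^2$.
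\end{enumerate}
\end{lemma}
\begin{proof}
(a) Bijectivity follows from the contraction principle. Strong monotonicity and the bound on the inverse follow from Cauchy-Schwarz. Squaring the defining Lipschitz inequality shows that it is equivalent to \eqref{eq:sector}.

(b) For gradients, \eqref{eq:sector} is \cite[Theorem 2.1.12]{Nesterov}. In the second case, $\|\mathbf J_\phi-\frac{\alpha+\beta}2\mathbf I\|\le\frac{\beta-\alpha}2$.

(c) Let $c=\alpha_u^2/\alpha_l$. Then
\[
\|\phi(x)-\phi(y)-c(x-y)\|^2\le(\alpha_u^2-2c\alpha_l+c^2)\|x-y\|^2=(c^2-\alpha_u^2)\|x-y\|^2 .
\]
Take $\alpha,\beta=c\mp\sqrt{c^2-\alpha_u^2}$. Then $\alpha\beta=\alpha_u^2$ and $\alpha\ge\alpha\beta/(\alpha+\beta)=\alpha_l/2$.
\end{proof}

\begin{definition}
A sequence of mirrors has \emph{holding time} $m\in\{1,2,\dots,\infty\}$ and \emph{drift} $\lambda\ge0$ if there are deterministic \emph{reset times} $0=t_0<t_1<\cdots$, at least $m$ apart, such that $\phi^{(t)}-\phi^{(t-1)}$ is $\lambda$-Lipschitz whenever $t$ is not a reset time. For $m=\infty$, the only reset time is $0$.
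\end{definition}

At a reset time, the new mirror need not be related to the old one. A fixed mirror has $m=\infty$ and $\lambda=0$. An arbitrary sequence has $m=1$ and $\lambda=0$.

\section{Sharp Conditions for Linear Convergence of SGMD}

We first prove convergence when $mb>\Gamma\nu$, and then show that it can fail whenever $mb<\Gamma\nu$.

\subsection{Linear Convergence above the Threshold}

\begin{theorem}\label{thm:main}
Suppose each $f_i$ is $L$-smooth, $f$ is $\mu$-PL, and \eqref{eq:noise} holds. Let the $\phi^{(t)}$ be $(\alpha,\beta)$-mirrors with holding time $m$ and drift $\lambda$. Assume $mb>\Gamma\nu$, and put $\epsilon=\min\{\frac12,\,1-\frac{\Gamma\nu}{mb}\}$. If $\eta>0$ and
\begin{equation}\label{eq:step}
\gamma:=\frac{\eta L+2\lambda}{\alpha}\le\frac{\epsilon}{100\max\{1,\,(1+\Gamma)\nu/b\}},
\end{equation}
then for every $t\ge0$,
\[
\E f(w^{(t)})-f^*\le2\exp\Big(-\frac{\epsilon\mu\eta\,t}{\alpha+\beta}\Big)\big(f(w^{(0)})-f^*\big)+2\Phi,
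\qquad
\Phi=\frac{\sigma^2}{\epsilon\mu b}\Big(\frac\Gamma m+\frac{43(1+\Gamma)\gamma}{\epsilon}\Big).
\]
In particular, if $\sigma=0$, then the expected loss converges linearly and $w^{(t)}$ converges almost surely to a global minimizer.
\end{theorem}

A single step can increase the expected loss however small $\eta$ is, because $\phi^{-1}$ turns centered noise into a bias of order $\eta$. We therefore compare $k$ consecutive steps with one step that uses $kb$ samples. The next lemma does so without using the PL inequality.

\begin{lemma}\label{lem:window}
Let the $f_i$ be $L$-smooth, and let the $\phi^{(t)}$ be $(\alpha,\beta)$-mirrors with drift $\lambda$. Suppose that none of $t+1,\dots,t+k-1$ is a reset time and that $\theta:=k(\eta L+2\lambda)/\alpha\le1/10$. Put
\[
\tau=k\eta,\qquad g=\nabla f(w^{(t)}),\qquad v=\frac{\V(w^{(t)})}{kb},\qquad \Delta=f(w^{(t)})-\E_tf(w^{(t+k)}).
\]
Then
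\begin{align}
\Delta&\ge\frac{\tau}{\alpha+\beta}\Big[(1-4\theta)\|g\|^2-\big(\Gamma+21\theta(1+\Gamma)\big)v\Big],\label{eq:descent}\\
\alpha\,\E_t\|w^{(t+k)}-w^{(t)}\|^2&\le\frac{10}3\tau\Delta+\frac73\,\frac{\tau^2v}{\alpha}.\label{eq:move}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app:window}. The dual iterates stay close to the chord joining the endpoints of the window. Monotonicity bounds the preimage of the whole chord by the inner product of the total primal and dual displacements. That same inner product drives the decrease of $f$, so it absorbs the errors with no loss of a factor $\beta/\alpha$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $B=\alpha+\beta$, $K=(1+\Gamma)\nu$ and $F_t=\E f(w^{(t)})-f^*$. Let
\[
k_0=\min\{m,\lceil\epsilon/(32\gamma)\rceil\}.
\]
Divide each period between resets, including a final infinite period if there is one, into windows with lengths in $[k_0,2k_0-1]$. For every $k\le2k_0-1$,
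\begin{equation}\label{eq:theta}
\theta=k\gamma\le\frac\epsilon{16}+\gamma\le\frac\epsilon{16}+\frac\epsilon{100}<\frac1{25},
\qquad
\frac{\epsilon\mu\tau}{B}\le\frac\theta4<\frac1{100}.
\end{equation}

Consider a window that starts at $t$ and has length $k$. Either $k\ge m$, or $k\ge\epsilon/(32\gamma)\ge2K/b$. In both cases $1-\Gamma\nu/(kb)\ge\epsilon$. Insert \eqref{eq:noise} into \eqref{eq:descent}. The coefficient of $\|g\|^2$ in the bracket is
\[
1-\frac{\Gamma\nu}{kb}-4\theta-\frac{21\gamma K}{b}\ge\epsilon-\frac\epsilon4-\frac{4\epsilon}{100}-\frac{21\epsilon}{100}=\frac\epsilon2 .
\]
Since $1/k\le1/m+32\gamma/\epsilon$ and $\epsilon\le1/2$, the term subtracted in the bracket is
\[
\frac{\sigma^2}{b}\Big(\frac\Gamma k+21\gamma(1+\Gamma)\Big)\le\epsilon\mu\Phi .
\]
Therefore
\begin{equation}\label{eq:full}
\Delta\ge\frac{\epsilon\tau}{B}\Big(\frac12\|g\|^2-\mu\Phi\Big).
\end{equation}
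The PL inequality now gives $F_{t+k}-\Phi\le(1-\epsilon\mu\tau/B)(F_t-\Phi)$. By induction,
\[
F_t\le e^{-\epsilon\mu\eta t/B}F_0+\Phi\qquad\text{whenever $t$ starts a window.}
\]

Now let $t$ start a window and let $t+k$ lie inside it. In \eqref{eq:descent}, drop the gradient term and use $21\theta\le1$ and $2\eta/B\le\gamma/L$. Together with \eqref{eq:smooth} and \eqref{eq:noise}, this gives
\[
-\Delta\le\frac{2\eta(1+\Gamma)}{Bb}\V(w^{(t)})
\le\frac{\gamma(1+\Gamma)}{Lb}\Big(2L\nu\big(f(w^{(t)})-f^*\big)+\sigma^2\Big)
\le\frac{f(w^{(t)})-f^*+\Phi}{100}.
\]
Hence $F_{t+k}\le1.01F_t+0.01\Phi$. The stated bound follows from \eqref{eq:theta}, because $1.01e^{0.01}<2$.

Finally, if $\sigma=0$, then $\E\|w^{(t+1)}-w^{(t)}\|^2\le2L(1+\nu)\eta^2F_t/\alpha^2$. Thus $\sum_t\|w^{(t+1)}-w^{(t)}\|$ and $\sum_t(f(w^{(t)})-f^*)$ have finite expectations. Both are almost surely finite, which proves the last claim.
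\end{proof}

\textbf{Remarks.} When $\sigma=\lambda=0$ and $mb\ge2\Gamma\nu$, the theorem gives the same learning rate and the same bound as for a fixed mirror. The admissible learning rate grows linearly in $b$ until it reaches order $\alpha/L$. Without interpolation, Lemma \ref{lem:noise} gives $\sigma^2=2Lf^*$, and for a fixed mirror the error floor is proportional to $\eta$.

\subsection{Divergence below the Threshold}

\begin{theorem}\label{thm:lower}
Let $0<\alpha<\beta$, and let $m,b$ be positive integers with $mb<\Gamma\nu$. There is a noiseless least squares problem with $f(x)=\frac12\|x\|^2$ that satisfies \eqref{eq:noise} with $\sigma=0$, a rule for choosing $(\alpha,\beta)$-mirrors with holding time $m$ and drift $0$, and constants $\rho,\eta_0>0$, such that for every $w^{(0)}\ne0$:
\begin{enumerate}
\item for every $\eta\in(0,\eta_0]$, almost surely $\liminf_{t\to\infty}\frac1t\log f(w^{(t)})\ge\rho\eta$;
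\item if $m=1$, then $\E f(w^{(t)})\ge(1+2\rho\eta)^tf(w^{(0)})$ for every $\eta>0$.
\end{enumerate}
Each mirror is the gradient of an $\alpha$-strongly convex, $\beta$-smooth potential, and it is chosen before the batches on which it is used are drawn.

If instead $\kappa\ge16$ is an integer and $mb<\Gamma(\kappa-5)-3$, then the same conclusions hold for a problem with non-negative $\kappa$-smooth $f_i$ and a $1$-\PLs{} average.
\end{theorem}

The proof is in Appendix \ref{app:lower}. The following picture motivates the construction. An $(\alpha,\beta)$-mirror can turn a vector through the angle $\arctan\sqrt\Gamma$. In high dimension, an average of $mb$ sample gradients can make an angle close to $\arctan\sqrt{\nu/(mb)}$ with the true gradient. These angles sum to more than $\pi/2$ exactly when $mb<\Gamma\nu$. A mirror built from the projection onto a circular cone turns all typical averages away from the true gradient at once, so it does not need to know the samples.

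\textbf{Remarks.} With $m=b=1$, Theorem \ref{thm:lower} shows that the direct stochastic analogue of \cite[Theorem 1]{RBU} is false. Conclusion 1 also holds for analytic mirrors with analytic inverses that satisfy \eqref{eq:old}(a), if they may depend on $\eta$ (Appendix \ref{app:lower}). Thus condition \eqref{eq:old}(b) can be deleted for a fixed mirror, but it cannot simply be deleted for arbitrary sequences of mirrors.

\section{Corollaries of Linear Convergence in SGMD}\label{sec:cor}

In Corollaries \ref{cor:md}--\ref{cor:avg} we take $b=1$ and use the losses of \cite[Theorem 3]{RBU}: the $f_i$ are non-negative and $L$-smooth, and $f$ is $\mu$-\PLs. By Lemma \ref{lem:noise}, Theorem \ref{thm:main} applies with $\nu=\kappa-1$ and $\sigma=0$. In these corollaries $m=\infty$, so $\epsilon=1/2$.

\textbf{Mirror Descent.} Lemma \ref{lem:mirror}b and the bound $1+\Gamma\le\alpha_u/\alpha_l$ give the following.

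\begin{corollary}\label{cor:md}
Let $\phi$ be a $C^1$ map with symmetric Jacobian satisfying \eqref{eq:old}(a), or more generally the gradient of an $\alpha_l$-strongly convex, $\alpha_u$-smooth potential. If $\eta\le\frac{\mu\alpha_l^2}{200L^2\alpha_u}$, then
\[
\E f(w^{(t)})\le2\exp\Big(-\frac{\mu\eta t}{4\alpha_u}\Big)f(w^{(0)}).
\]
\end{corollary}

At the largest learning rate, the exponent per step is $\mu^2\alpha_l^2/(800L^2\alpha_u^2)$. This has the same order as in \cite{RBU}, with a worse absolute constant. It holds for all $d$, $n$ and $w^{(0)}$, with no assumption on higher derivatives.

\textbf{Potential-Free Mirrors.} By Lemma \ref{lem:mirror}c, the hypotheses of the deterministic theorem of \cite{RBU} are enough for a fixed mirror.

\begin{corollary}\label{cor:free}
Let $\phi$ be $\alpha_l$-strongly monotone and $\alpha_u$-Lipschitz. If $\eta\le\frac{\mu\alpha_l^3}{400L^2\alpha_u^2}$, then
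\[
\E f(w^{(t)})\le2\exp\Big(-\frac{\mu\alpha_l\eta t}{4\alpha_u^2}\Big)f(w^{(0)}).
\]
\end{corollary}

\textbf{Adaptive Mirrors.} Adaptive methods often update their geometry by a moving average that includes the current sample. Such an update is a drift in our sense.

\begin{corollary}\label{cor:avg}
Let $\phi^{(t)}=(1-h)\phi^{(t-1)}+h\hat\phi^{(t)}$ with $h\in[0,1]$, where $\phi^{(0)}$ and the $\hat\phi^{(t)}$ are $(\alpha,\beta)$-mirrors and $\hat\phi^{(t)}$ may depend on $I_0,\dots,I_t$. If $\eta L+2h(\beta-\alpha)\le\frac{\mu\alpha^2}{200L\beta}$, then $\E f(w^{(t)})\le2e^{-\mu\eta t/(4\beta)}f(w^{(0)})$.
\end{corollary}
\begin{proof}
The $(\alpha,\beta)$-mirrors form a convex set, and the difference of two of them is $(\beta-\alpha)$-Lipschitz. So the drift is at most $h(\beta-\alpha)$.
\end{proof}

\textbf{Preconditioning.} A linear preconditioner chosen before the current batch needs no holding time. The next corollary extends this fact to mirrors that are close to such a preconditioner.

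\begin{corollary}\label{cor:pre}
Let the losses be as in Theorem \ref{thm:main}. Let $A_t$ be symmetric matrices determined by $I_0,\dots,I_{t-1}$, with $\mathbf I\preceq A_t\preceq c\mathbf I$. Suppose each map $y\mapsto A_t^{-1/2}\phi^{(t)}(A_t^{-1/2}y)$ is an $(\alpha,\beta)$-mirror. Then Theorem \ref{thm:main} holds with $m=1$, $\lambda=0$, and $(\mu/c,c\nu)$ in place of $(\mu,\nu)$. For $\phi^{(t)}=A_t$ we may take $\Gamma=0$, so every batch size is above the threshold.
\end{corollary}
\begin{proof}
For $m=1$, each window is a single step. Condition on the past and use the coordinates $y=A_t^{1/2}w$. The step is an SGMD step for the transformed mirror and the losses $f_i(A_t^{-1/2}y)$. These losses are $L$-smooth, satisfy \eqref{eq:noise} with $(c\nu,\sigma)$, and have a $\mu/c$-PL average. Function values are unchanged, so the recursion for $F_t$ holds as before. So does the bound $\|w^{(t+1)}-w^{(t)}\|\le\eta\|\nabla f_{I_t}(w^{(t)})\|/\alpha$.
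\end{proof}

\section{Local Convergence of SGMD}

For over-parameterized models, the \PLs{} inequality is typically available only near the initialization \cite{LZB}. Our argument uses it only at the start of each window, which leads to the following result (proof in Appendix \ref{app:local}).

\begin{theorem}\label{thm:local}
Let $\delta\in(0,1)$. Suppose the $f_i$ are non-negative and $L$-smooth on $\R^d$, and $f$ is $\mu$-\PLs{} on the closed ball $\mathcal B$ with center $w^{(0)}$ and radius
\[
R=\frac{19}{\delta}\sqrt{\frac{\beta f(w^{(0)})}{\alpha\mu}}.
\]
Let the $\phi^{(t)}$ be $(\alpha,\beta)$-mirrors with holding time $m$ and drift $\lambda$. With $\nu=\kappa-1$, assume that $mb\ge2(1+\Gamma)\nu$ and that \eqref{eq:step} holds with $\epsilon=1/2$. Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that:
\begin{enumerate}
\item on $\mathcal E$, the iterates converge to a point $w^{(\infty)}\in\mathcal B$ with $f(w^{(\infty)})=0$;
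\item $\E[f(w^{(t)})\mathbf 1_{\mathcal E}]\le2\exp\big(-\frac{\mu\eta t}{2(\alpha+\beta)}\big)f(w^{(0)})$ for all $t$.
\end{enumerate}
\end{theorem}

\textbf{Remarks.} For mirror descent, the region required by the deterministic result \cite[Theorem 4]{RBU} contains the ball of radius $2\beta\sqrt{2Lf(w^{(0)})}/(\alpha\mu)$. At fixed $\delta$, our radius is smaller by a factor of order $\sqrt{\kappa\beta/\alpha}$. The proof combines Lemma \ref{lem:window} with the Lojasiewicz path length argument, which is used for gradient methods in \cite{OS}.

\section{Conclusion}

Linear convergence of SGMD under the PL inequality requires no regularity of the mirror beyond strong monotonicity and Lipschitz continuity. When the mirror changes, worst-case stability at small learning rates is decided by the number of samples per mirror, and the critical number is $\Gamma\nu$.

Our sharpness claim concerns this threshold. We have not settled the boundary case $mb=\Gamma\nu$, or large learning rates below the threshold when $m>1$. We also do not claim that the learning rate and drift allowed by \eqref{eq:step} are optimal. The mirrors in Theorem \ref{thm:lower} depend on past iterates, and it would be interesting to find the threshold for sequences fixed in advance.

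\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{lem:window}}\label{app:window}

Condition on $I_0,\dots,I_{t-1}$ and shift time so that $t=0$. Write $w_s=w^{(s)}$, $\phi=\phi^{(0)}$, $B=\alpha+\beta$ and $\nE{X}=(\E\|X\|^2)^{1/2}$. The map $\phi$ may be random, and we use its properties separately for each outcome. Define
\[
\xi_r=\nabla f_{I_r}(w_0)-g,\qquad \bar\xi=\frac1k\sum_{r<k}\xi_r,\qquad u_s=\phi(w_s)-\phi(w_0).
\]
The $\xi_r$ are independent and centered, with $\nE{\xi_r}^2=kv$ and $\nE{\bar\xi}^2=v$. Set
\[
D=\max_{0\le s\le k}\nE{w_s-w_0},\qquad z=\nE{w_k-w_0},\qquad p=\E\ip{u_k}{w_k-w_0},\qquad q=\frac{\tau^2v}{\alpha}.
\]
These quantities are finite because there are finitely many outcomes. Strong monotonicity gives $\alpha z^2\le p$.

\emph{Step 1: summing the updates.} For $1\le r<k$, the map $\chi_r=\phi^{(r)}-\phi^{(r-1)}$ is $\lambda$-Lipschitz. Sum the first $s\le k$ updates, write $\phi^{(r)}=\phi+\chi_1+\dots+\chi_r$, and telescope. This gives
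\[
u_s+\sum_{r=1}^{s-1}\big(\chi_r(w_s)-\chi_r(w_r)\big)=-\eta\sum_{r<s}\nabla f_{I_r}(w_r).
\]
Each term of the sum on the left has $\nE{\cdot}$-norm at most $2\lambda D$. Also $\nE{\nabla f_{I_r}(w_r)-\nabla f_{I_r}(w_0)}\le LD$. Hence
\begin{equation}\label{eq:sum}
u_s=-\eta\sum_{r<s}(g+\xi_r)+e_s,\qquad\nE{e_s}\le k(\eta L+2\lambda)D=\theta\alpha D.
\end{equation}

\emph{Step 2: comparison with the chord.} Let $y_s=\phi^{-1}\big(\phi(w_0)+\frac sku_k\big)$. For $s<k$, monotonicity applied to $w_k$ and $y_s$ gives $\ip{u_k}{w_k-y_s}\ge0$. This also holds for $s=k$, since $y_k=w_k$. Therefore
\[
\alpha\|y_s-w_0\|^2\le\frac sk\ip{u_k}{y_s-w_0}\le\ip{u_k}{w_k-w_0},
\]
and so $\nE{y_s-w_0}\le\sqrt{p/\alpha}$. By \eqref{eq:sum},
\[
\phi(w_s)-\phi(y_s)=u_s-\frac sku_k
=-\eta\Big[\Big(1-\frac sk\Big)\sum_{r<s}\xi_r-\frac sk\sum_{s\le r<k}\xi_r\Big]+e_s-\frac ske_k .
\]
The bracket has second moment $s(k-s)v\le k^2v/4$. Since $\phi^{-1}$ is $1/\alpha$-Lipschitz,
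\[
\nE{w_s-y_s}\le\frac{\tau\sqrt v}{2\alpha}+2\theta D .
\]
Add the two bounds and maximize over $s$ to get
\[
(1-2\theta)\sqrt\alpha\,D\le\sqrt p+\tfrac12\sqrt q\le\sqrt{\tfrac54(p+q)}.
\]
As $\theta\le1/10$, we conclude that
\begin{equation}\label{eq:D}
\alpha D^2\le2(p+q).
\end{equation}

\emph{Step 3: smoothness.} By \eqref{eq:sum}, $\tau g=-u_k-\tau\bar\xi+e_k$. Apply \eqref{eq:smooth} to $w_0$ and $w_k$, multiply by $\tau$, and take expectations. Using Cauchy-Schwarz and $\tau L\le\theta\alpha$, we get
\[
\tau\Delta\ge p-\tau\sqrt v\,z-\theta\alpha Dz-\tfrac12\theta\alpha z^2 .
\]
By \eqref{eq:D} and $\alpha z^2\le p$, we have $\alpha Dz\le\sqrt2\,(p+q)$. Hence
\begin{equation}\label{eq:pre}
\tau\Delta\ge(1-2\theta)p-\tau\sqrt v\,z-2\theta q .
\end{equation}
Since $\tau\sqrt v\,z\le\sqrt{pq}\le(p+q)/2$, it follows that $\tau\Delta\ge\frac3{10}p-\frac7{10}q$. Together with $\alpha z^2\le p$, this proves \eqref{eq:move}.

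\emph{Step 4: the leading constant.} Put $\bar\alpha=\alpha\beta/B$, so that $\bar\alpha\le\alpha$ and $1/(4\bar\alpha)=(1+\Gamma)/B$. Apply $\|x+y\|^2\ge(1-\theta)\|x\|^2-\|y\|^2/\theta$ to $u_k=-\tau(g+\bar\xi)+e_k$. This gives
\[
\nE{u_k}^2\ge(1-\theta)\tau^2(\|g\|^2+v)-\theta\alpha^2D^2 .
\]
Then \eqref{eq:sector}, \eqref{eq:D} and $B\ge2\alpha$ imply
\[
p\ge\bar\alpha z^2+(1-\theta)\frac{\tau^2}B(\|g\|^2+v)-\theta(p+q).
\]
Multiply by $1-3\theta$ and add $\theta p$ to both sides. We obtain
\[
(1-2\theta)p\ge(1-3\theta)\bar\alpha z^2+(1-4\theta)\frac{\tau^2}B(\|g\|^2+v)-\theta q .
\]
Substituting into \eqref{eq:pre},
\[
\tau\Delta\ge(1-4\theta)\frac{\tau^2}B(\|g\|^2+v)+\big[(1-3\theta)\bar\alpha z^2-\tau\sqrt v\,z\big]-3\theta q .
\]
Minimizing over $z$ shows that the bracket is at least
\[
-\frac{\tau^2v}{4\bar\alpha(1-3\theta)}\ge-(1+5\theta)(1+\Gamma)\frac{\tau^2v}B .
\]
Also $3\theta q\le12\theta(1+\Gamma)\tau^2v/B$. The total coefficient of $\tau^2v/B$ is therefore at least
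\[
1-4\theta-(1+17\theta)(1+\Gamma)\ge-\Gamma-21\theta(1+\Gamma).
\]
Dividing by $\tau$ proves \eqref{eq:descent}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Step 1: the losses.} Fix integers $d\ge16$ and $M\ge1$. Index the examples by all tuples $i=(a_1,\dots,a_M)$ of vectors in $\{-1,1\}^d$, and let
\[
f_i(x)=\frac1{2M}\sum_{j=1}^M\ip{a_j}{x}^2 .
\]
Each $f_i$ is non-negative and $d$-smooth. The average is $f(x)=\frac12\|x\|^2$, which is $1$-\PLs, and $\V(x)=\frac{d-1}M\|x\|^2$. Put $N=Mmb$. We choose $d$ and $M$ so that
\begin{equation}\label{eq:choice}
N+3<\Gamma(d-5).
\end{equation}
If $mb<\Gamma\nu$, take $d=\lfloor M\nu\rfloor+1$ with $M$ large. Then $(d-1)/M\le\nu$, and \eqref{eq:choice} holds once $M(\Gamma\nu-mb)>5\Gamma+3$. For the last assertion of the theorem, take $M=1$ and $d=\kappa$.

\emph{Step 2: the mirrors.} The reset times are the multiples of $m$. Let $x$ be the iterate at a reset time. Let $C$ be the closed circular cone with axis $x$ and half-angle $\omega=\arctan\sqrt{\alpha/\beta}$, with $C=\{0\}$ if $x=0$. Write $\Pi_C$ for the projection onto $C$, and $C^\circ$ for the polar cone. For the next $m$ steps, use $\phi=\nabla\psi$, where
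\[
\psi(w)=\frac\alpha2\|w-x\|^2+\frac{\beta-\alpha}2\|\Pi_C(x-w)\|^2 .
\]
The function $\frac12\|\Pi_Cy\|^2=\frac12\operatorname{dist}(y,C^\circ)^2$ is convex with $1$-Lipschitz gradient $\Pi_Cy$. So $\psi$ is $\alpha$-strongly convex and $\beta$-smooth.

By Moreau's decomposition, $y=\Pi_Cy+\Pi_{C^\circ}y$ is the unique way to write $y$ as a sum of orthogonal vectors in $C$ and $C^\circ$. Since $\phi(x-y)=-\beta\Pi_Cy-\alpha\Pi_{C^\circ}y$, it follows that $\phi(x)=0$ and
\[
\phi^{-1}(-y)=x-T(y),\qquad T(y)=\frac1\beta\Pi_Cy+\frac1\alpha\Pi_{C^\circ}y=\frac y\alpha-\frac{\beta-\alpha}{\alpha\beta}\Pi_Cy .
\]
The map $T$ is positively homogeneous and $1/\alpha$-Lipschitz.

Suppose $\|x\|=1$, and write $y=y_1x+y_\perp$ with $y_\perp\perp x$. We claim that
\begin{equation}\label{eq:proj}
\ip{x}{\Pi_Cy}\ge y_1\cos^2\omega+\|y_\perp\|\sin\omega\cos\omega=\frac{\beta y_1+\sqrt{\alpha\beta}\,\|y_\perp\|}{\alpha+\beta}.
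\end{equation}
If $y\in C$, the left side is $y_1$, and the claim follows from $\|y_\perp\|\le y_1\tan\omega$. If $y\notin C$ and $y_\perp\ne0$, then $\Pi_Cy=\max\{\ip ye,0\}\,e$ with $e=x\cos\omega+(y_\perp/\|y_\perp\|)\sin\omega$, and the claim again follows. The remaining case follows by continuity. Substituting \eqref{eq:proj} into the formula for $T$ gives
\begin{equation}\label{eq:turn}
\ip{x}{T(y)}\le\frac2{\alpha+\beta}\big(y_1-\sqrt\Gamma\,\|y_\perp\|\big).
\end{equation}

\emph{Step 3: the transverse noise.} Continue to assume $\|x\|=1$. Let $G$ be the average of the next $m$ batch gradients, all evaluated at $x$. Then $G=\frac1N\sum_{j=1}^N\ip{a_j}xa_j$ for independent uniform sign vectors $a_j$, and $\E G_1=1$. Moreover, $Z=NG_\perp$ is a sum of $N$ independent copies of the centered vector
\[
\zeta=\ell(a-\ell x),\qquad\ell=\ip ax .
\]
We have $\|\zeta\|^2=\ell^2(d-\ell^2)$, $\E\ell^2=1$ and $\E\ell^4\le3$. Thus $Q:=\E\|\zeta\|^2\ge d-3$. Since $d\ge16$,
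\[
\E\|\zeta\|^4\le3d^2\le4(d-3)(d-1)\le4Q(Q+2).
\]
For $h\perp x$,
\[
\E\ip\zeta h^2=\E\big[\ip ax^2\ip ah^2\big]=\|h\|^2-2\sum_{j=1}^dx_j^2h_j^2\le\|h\|^2 .
\]
Hence $\E\ip\zeta{\zeta'}^2\le Q$ for an independent copy $\zeta'$. It follows that $\E\|Z\|^2=NQ$ and
\[
\E\|Z\|^4=N\E\|\zeta\|^4+N(N-1)\big(Q^2+2\E\ip\zeta{\zeta'}^2\big)\le N(N+3)Q(Q+2).
\]
H\"older's inequality gives $(\E\|Z\|)^2\ge(\E\|Z\|^2)^3/\E\|Z\|^4$. Therefore
\[
(\E\|G_\perp\|)^2\ge\frac{Q^2}{(N+3)(Q+2)}\ge\frac{Q-2}{N+3}\ge\frac{d-5}{N+3}.
\]
Combine this with \eqref{eq:turn} and \eqref{eq:choice}. By homogeneity, for every $x$,
\begin{equation}\label{eq:ascent}
\E\ip x{T(G)}\le-\rho\|x\|^2,\qquad\rho:=\frac2{\alpha+\beta}\Big(\sqrt{\frac{\Gamma(d-5)}{N+3}}-1\Big)>0 .
\end{equation}

\emph{Step 4: divergence.} If $m=1$, the next iterate is exactly $x-\eta T(G)$. By \eqref{eq:ascent}, its expected loss is at least $f(x)+\eta\rho\|x\|^2=(1+2\rho\eta)f(x)$. This proves conclusion 2.

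For general $m$, let $\tau=m\eta\le1$, and let $w_0=x\ne0,w_1,\dots,w_m$ be the iterates of one period. Below, the constants in $O(\cdot)$ depend only on $d,\alpha,\beta$, and the bounds hold for every outcome. Since $\|w_{s+1}-w_s\|\le\eta d\|w_s\|/\alpha$, we have $\|w_s-x\|=O(\tau)\|x\|$ for $s\le m$. Consequently,
\begin{equation}\label{eq:expand}
w_m=x-\eta T\Big(\sum_{s<m}\nabla f_{I_s}(w_s)\Big)=x-\tau T(G)+O(\tau^2)\|x\| .
\end{equation}
Also $\|T(G)\|\le d\|x\|/\alpha$. So for small $\tau$ the iterates are nonzero, and
\[
\log f(w_m)-\log f(x)=-2\tau\frac{\ip x{T(G)}}{\|x\|^2}+O(\tau^2).
\]
By \eqref{eq:ascent}, there is an $\eta_0>0$, independent of $x$, such that for $\eta\le\eta_0$ these increments are uniformly bounded and have conditional mean at least $\rho\tau$. The strong law for bounded martingale differences gives $\liminf_{j\to\infty}\frac1j\log f(w^{(jm)})\ge\rho m\eta$ almost surely. Within a period, $\log f$ changes by $O(\tau)$. This proves conclusion 1. \qed

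\emph{Analytic mirrors.} Replace $\phi$ by its convolution $\tilde\phi$ with the centered Gaussian of covariance $\tau^4\|x\|^2\mathbf I$. Then $\tilde\phi$ is an analytic $(\alpha,\beta)$-mirror with symmetric Jacobian between $\alpha\mathbf I$ and $\beta\mathbf I$. Its inverse is analytic by the inverse function theorem. Since $\sup\|\tilde\phi-\phi\|\le\beta\sqrt d\,\tau^2\|x\|$, we still have $w_m=x-\tau T(G)+O(\tau^2)\|x\|$ as in \eqref{eq:expand}. The rest of the proof of conclusion 1 is unchanged.

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

If an iterate has zero loss, then all sample gradients vanish there and the method stops moving. We may therefore assume $f(w^{(0)})>0$. Use the windows from the proof of Theorem \ref{thm:main}, and write $B=\alpha+\beta$. Every window length $k$ now satisfies $kb\ge2(1+\Gamma)\nu$. Let $x_j$ be the iterate at the start of window $j$, let $J=\inf\{j:x_j\notin\mathcal B\}$, and put $\mathcal E=\{J=\infty\}$.

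Condition on the past at the start $t$ of a window $j<J$. By Lemma \ref{lem:noise}, \eqref{eq:noise} holds at $x_j$ with $\sigma=0$. The derivation of \eqref{eq:full} uses \eqref{eq:noise} only at that point. So, in the notation of Lemma \ref{lem:window},
\[
\Delta\ge\frac\tau{4B}\|g\|^2\ge\frac{\mu\tau}{2B}f(x_j),
\qquad
\frac{\tau^2v}\alpha\le\frac{4(1+\Gamma)\tau^2}B\cdot\frac{\nu\|g\|^2}{kb}\le\frac{2\tau^2}B\|g\|^2\le8\tau\Delta .
\]
If $f(x_j)>0$, then \eqref{eq:move} and $B\le2\beta$ give
\[
\E_t\|x_{j+1}-x_j\|^2\le\frac{22\tau\Delta}\alpha\le\frac{88\beta}{\alpha\mu}\cdot\frac{\Delta^2}{f(x_j)} .
\]
By concavity of the square root,
\[
\frac{\Delta}{2\sqrt{f(x_j)}}\le\sqrt{f(x_j)}-\sqrt{f(x_j)-\Delta}\le\sqrt{f(x_j)}-\E_t\sqrt{f(x_{j+1})}.
\]
Since $2\sqrt{88}<19$, we obtain
\[
\E_t\|x_{j+1}-x_j\|\le19\sqrt{\frac\beta{\alpha\mu}}\Big(\sqrt{f(x_j)}-\E_t\sqrt{f(x_{j+1})}\Big).
\]
This also holds when $f(x_j)=0$. Multiply by $\mathbf 1_{\{j<J\}}$, take expectations and telescope:
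\[
\E\sum_{j<J}\|x_{j+1}-x_j\|\le19\sqrt{\frac{\beta f(w^{(0)})}{\alpha\mu}}=\delta R .
\]
On $\{J<\infty\}$ the sum exceeds $R$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1-\delta$.

The lower bound on $\Delta$ also gives
\[
\E\big[f(x_{j+1})\mathbf 1_{\{j+1<J\}}\big]\le\Big(1-\frac{\mu\tau}{2B}\Big)\E\big[f(x_j)\mathbf 1_{\{j<J\}}\big].
\]
For a time $s$ inside window $j$, the estimate for partial windows in the proof of Theorem \ref{thm:main} gives
\[
\E\big[f(w^{(s)})\mathbf 1_{\{j<J\}}\big]\le1.01\,\E\big[f(x_j)\mathbf 1_{\{j<J\}}\big].
\]
Since $\mathcal E\subseteq\{j<J\}$, conclusion 2 follows from \eqref{eq:theta} as before.

Conclusion 2 implies that $\sum_t\sqrt{f(w^{(t)})}<\infty$ almost surely on $\mathcal E$. Since $\|w^{(t+1)}-w^{(t)}\|\le\frac\eta\alpha\sqrt{2nLf(w^{(t)})}$, the iterates converge almost surely on $\mathcal E$ to a zero of $f$. The limit lies in $\mathcal B$ because every $x_j$ does. Removing a null set from $\mathcal E$ proves conclusion 1. \qed

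\end{document}
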